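# The Error of an Alpha-bit: A Sharp Law for Noiseless Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional quantum system can be encoded in a noiseless channel of dimension $Q<d$ so that the receiver can approximately decode any $k$-dimensional subspace he chooses. We determine how accurately this can be done. For all $d>Q$ and $2\le k\le d$, the smallest worst-case diamond-norm error is $\min\{1,\sqrt{kd}/Q\}$, up to universal constants. When $d\ge16Q$, shared randomness squares this error, and no amount of entanglement does better. Shared randomness therefore exactly doubles the error exponent for sending a single $\alpha$-dit, at every rate strictly between the quantum and $\alpha$-bit capacities of the noiseless qubit channel. More generally, we find the optimal error up to constants for any combination of qubits, classical bits, ebits and shared random bits, provided that $d$ exceeds by a constant factor the dimension that can be sent directly or teleported. The same law governs quantum identification. In particular, the largest identification code of small error $\varepsilon$ for a noiseless channel has dimension of order $\max\{Q,\varepsilon^2Q^2\}$.

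## 1 Introduction

Hayden and Penington [1] showed that a qubit of communication splits asymptotically into weaker resources:
$$1\text{ qubit}=1\text{ ebit}+2\text{ zero-bits}.$$
The zero-bit belongs to a one-parameter family. Alice sends a $d$-dimensional system to Bob as an *$\alpha$-dit*, worth $\log d$ $\alpha$-bits, if Bob can afterwards name any subspace of dimension at most $d^\alpha+1$ and decode the states in it. A noiseless qubit carries $2/(1+\alpha)$ $\alpha$-bits, which is more than one when $\alpha<1$.

This surplus depends on tolerating errors, because a channel that is exactly reversible on every two-dimensional subspace is reversible on its whole input. Unlike teleportation, such a protocol has an error even when every resource it consumes is perfect. In this article we determine that error.

The smallest example shows where it comes from. Suppose that Alice must fit $d=Q+1$ dimensions into a channel of dimension $Q$, and that Bob only decodes two-dimensional subspaces. Each Kraus operator of the encoding annihilates some input. If the same operator occurred with appreciable probability for another input, the environment could tell the two apart, and Bob could not recover their superpositions. To achieve error $\varepsilon$, Alice must therefore use at least about $1/\varepsilon$ Kraus operators, each of probability $O(\varepsilon)$.

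Pure inputs then reach Bob spread over $1/\varepsilon$ dimensions. Two such outputs typically overlap by at least about $1/(\varepsilon Q)$, and that overlap is itself an error. So $\varepsilon$ cannot be much smaller than $Q^{-1/2}$.

We will turn this reasoning into a lower bound on all codes and construct codes that meet it. Let Bob's subspaces have dimension $k\ge2$, put $x=kd/Q^2$, and suppose that $x\le1$. Up to universal constants, the optimal error is
$$\begin{aligned}&\sqrt x&&\text{without assistance, for every }d>Q,\\&x&&\text{with unlimited shared randomness or entanglement, for every }d\ge16Q.\end{aligned}\tag{1}$$
Without assistance, then, adding one extra dimension costs as much as adding a whole qubit.

The codes of [1] use shared randomness, and its authors ask whether this is necessary. For the noiseless channel, (1) shows that randomness has no effect on the capacity but accounts for exactly half of the error exponent.

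Earlier bounds were far apart. Specialised to the noiseless channel, the estimates in [1] give error $O(x^{1/4})$ with shared randomness. Lower bounds on the error were obtained in [2], for holographic codes, from the fact that leakage to the environment grows at most linearly in $k$. In the present setting that argument reaches order $x^2$. For the closely related task of quantum identification, Winter [3] constructed codes of dimension $\Omega(\varepsilon^4Q^2/\log(1/\varepsilon))$, and codes using classical channels were developed in [4, 5]. Sharp exponents for decoupling have recently been found [8], but they concern a fixed state and a random unitary. The square root in (1) arises because the subspace is chosen *after* the code.

Our construction is closest in method to Adamczak's work on uncertainty relations [6], which adapts an argument of Schechtman [7]. The lower bound resembles in spirit the entropy loss of classical extractors [9], although its proof is different.

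Section 2 expresses the decoding error in a convenient form. Section 3 states the general error law, and Section 4 draws its consequences. The proofs of achievability and optimality are in Section 5. Section 6 summarises the results and Section 7 discusses what remains open.

## 2 Decoding error and decoupling

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $|X|=\sqrt{X^\dagger X}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants, and $\log$ is to base two.

Throughout, $\mathcal N$ is the complete channel from the code space $S$, of dimension $d$, to Bob's system $B$. It has Stinespring isometry $V:S\to B\otimes E$ and complementary channel $\mathcal N^c$.

**Definition 1 (Subspace error).** A subspace $T\subseteq S$ can be decoded with error $\varepsilon$ if some channel $\mathcal D$ from $B$ to $T$ satisfies $\|\mathcal D\circ\mathcal N|_T-\mathrm{Id}_T\|_\diamond\le\varepsilon$. We let $\varepsilon_k(\mathcal N)$ be the least $\varepsilon$ for which this holds for every $T$ of dimension at most $k$.

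This is the error used to define an $\alpha$-dit in [1]. The usual passage between decoding and decoupling loses square roots, which we cannot afford. The following version loses only a factor of three. Its first half is a form of the continuity of Stinespring's dilation [10]. Its second half uses the familiar fact that coherent errors are what separate diamond distance from infidelity [11].

**Lemma 1.** *For a subspace $T$, consider the condition that there are an isometry $W:B\to T\otimes E'$ and a unit vector $|\phi\rangle\in E'\otimes E$ with*
$$\big\|(W\otimes1_E)V|_T-1_T\otimes|\phi\rangle\big\|\le\delta.\tag{2}$$
*If $T$ can be decoded with error $\varepsilon<2$, then (2) holds with $\delta=\sqrt\varepsilon$. If (2) holds, then $T$ can be decoded with error $3\delta^2$.*

*Proof.* Write $\tilde V=(W\otimes1)V|_T$. For the first claim, let $W$ dilate the decoder. For a state $\rho$ on $T$, put $v_\rho=\operatorname{Tr}_T(\tilde V\rho)\in E'\otimes E$. The number $\|v_\rho\|^2$ is the entanglement fidelity of $\rho$, so it is at least $1-\varepsilon/2$.

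The vectors $v_\rho$ form a compact convex set. Let $v$ be its point nearest the origin, and let $\phi=v/\|v\|$. Then $\operatorname{Re}\langle\phi|v_\rho\rangle\ge\|v\|\ge1-\varepsilon/2$ for every $\rho$. For a pure state $\psi$ this gives
$$\|\tilde V\psi-\psi\otimes\phi\|^2=2-2\operatorname{Re}\langle\phi|v_\psi\rangle\le\varepsilon.$$

For the second claim, write $\tilde V=A\otimes|\phi\rangle+\tilde V_\perp$ with $A=(1\otimes\langle\phi|)\tilde V$. Then $\|\tilde V_\perp\|\le\delta$, so $1-\delta^2\le|A|\le1$. Bob applies $W$, discards $E'$, and undoes the unitary in the polar decomposition of $A$. The resulting channel is $\rho\mapsto|A|\rho|A|$ plus a completely positive map of diamond norm at most $\delta^2$. The first map is within $2\delta^2$ of the identity. ∎

## 3 Noiseless resources and the error law

**Definition 2 (Code).** In a $(Q,C,L,M)$ code, Alice and Bob share a maximally entangled state of Schmidt rank $L$ and a random seed $m$ taking $M$ values. Alice applies an operation, which may depend on $m$, to $S$ and her half of the entangled state. She then sends a quantum system of dimension $Q$ and a classical message $c$ taking $C$ values. We let $\varepsilon^*$ be the infimum of $\varepsilon_k(\mathcal N)$ over such codes.

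The subspace is fixed independently of the seed. Bob ends up with a classical label $z=(m,c)$ and a quantum system. Their sizes are
$$Z=CM,\qquad D=QL.$$
The complete channel therefore has the form
$$\mathcal N(\rho)=\sum_{z}|z\rangle\langle z|\otimes\sum_iK_{z,i}\,\rho\,K_{z,i}^\dagger,\qquad K_{z,i}:S\to\mathbb C^D.\tag{3}$$

Direct transmission and teleportation give $\varepsilon^*=0$ when $d\le Q\min\{L,\lfloor\sqrt C\rfloor\}$. Our main result describes what happens beyond that point.

**Theorem 2 (Error law).** *Let $2\le k\le d$ and*
$$\Xi=\frac{k}{QL}+\frac{kd}{CQ^2}+\frac1{QL}\sqrt{\frac{kd}{CM}}.\tag{4}$$

*(a) For all values of the parameters, $\varepsilon^*\lesssim\Xi$.*

*(b) If $d\ge16\,Q\min\{L,\sqrt C\}$, then $\varepsilon^*\asymp\min\{1,\Xi\}$.*

*(c) If $C=L=M=1$, then $\varepsilon^*\asymp\min\{1,\sqrt{kd}/Q\}$ for every $d>Q$.*

The first two terms in (4) are one-shot counterparts of the coherence and correlation constraints in the capacity formula of [1]. The third is at most the square root of the second, so it is invisible in the capacity. It can nevertheless be much the largest of the three.

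The second term cannot be avoided by using other entangled states, and it has a counterpart for every noisy channel. For a channel $\mathcal M$, let $\Gamma(\mathcal M)$ be the least trace of an operator $\Gamma$ for which $X\mapsto\operatorname{Tr}(X)\Gamma-\mathcal M(X)$ is completely positive. Its logarithm is the max-information of the channel. For the noiseless channel in Definition 2 we can take $\Gamma=Q\cdot1_{CQ}$, of trace $CQ^2$.

**Theorem 3 (Arbitrary assistance).** *Let $2\le k\le d$, and suppose that $\mathcal N$ is built from one use of $\mathcal M$, any encoding and any shared state. If $d^2\ge64\,\Gamma(\mathcal M)$, then*
$$\varepsilon_k(\mathcal N)\gtrsim\min\Big\{1,\frac{kd}{\Gamma(\mathcal M)}\Big\}.$$

We postpone the proofs to Section 5, but the origin of (4) is easy to describe. Suppose that Alice applies a random isometry and discards a system of dimension $f$. The error turns out to be at most of order
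$$\frac{kf}{D}+\frac{d}{ZDf}.\tag{5}$$
The first term is the fraction of Bob's space occupied by the image of a $k$-dimensional subspace. The second measures how much worse the worst subspace is than a typical one.

Balancing them gives the square root in (4). The other two terms come from the requirements $f\ge1$ and $CQf\ge dL$, the latter being needed for the isometry to exist.

## 4 Consequences

### 4.1 Error exponents and shared randomness

Suppose that qubits, classical bits, ebits and shared random bits are supplied at rates $q,b,e,w\ge0$. Thus $Q=\lceil2^{nq}\rceil$, $C=\lceil2^{nb}\rceil$, $L=\lceil2^{ne}\rceil$ and $M=\lceil2^{nw}\rceil$. A single $\alpha$-dit at rate $s$ has $d=\lceil2^{ns}\rceil$ and $k=\min\{d,\lfloor d^\alpha\rfloor+1\}$.

**Corollary 4 (Reliability function).** *Let $s>q+\min\{e,b/2\}$, and put $G=2q+b-(1+\alpha)s$. Then*
$$\lim_{n\to\infty}-\frac1n\log\varepsilon^*=\max\Big\{0,\ \min\Big\{q+e-\alpha s,\ G,\ \frac{G+w}2+e\Big\}\Big\}.$$

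*Proof.* Theorem 2(b) applies for all large $n$. The three entries of the minimum are the exponents of the three terms in (4). ∎

For the noiseless qubit channel, $q=1$ and $b=0$. At every rate $1<s<2/(1+\alpha)$ the exponent is then
$$\tfrac12\big(G+\min\{G,\ w+2e\}\big),\qquad G=2-(1+\alpha)s.$$
It equals $G/2$ without assistance and rises linearly to $G$. Along the way, one ebit is worth exactly two shared random bits.

There is also a one-shot statement. Let $C=L=1$, $d\ge16Q$ and $x=kd/Q^2\le1$. Then $\varepsilon^*\asymp x+\sqrt{x/M}$. To reach error $O(x)$, a seed of $\log(1/x)+O(1)$ bits is both necessary and sufficient.

### 4.2 Quantum identification

A code performs *quantum identification* with error $\varepsilon$ [3, 4] if for each pure state $\varphi$ there is an operator $0\le\Delta_\varphi\le1$ such that
$$\big|\operatorname{Tr}\Delta_\varphi\,\mathcal N(\psi)-|\langle\varphi|\psi\rangle|^2\big|\le\varepsilon\quad\text{for all pure }\psi.$$

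**Theorem 5 (Identification).** *All three parts of Theorem 2 hold, with $k=2$, for the optimal identification error of a $(Q,C,L,M)$ code.*

For $\varepsilon$ below a universal constant, the largest identification code for a noiseless channel of dimension $Q$ therefore has
$$d\asymp\max\{Q,\ \varepsilon^2Q^2\}.$$
This replaces the factor $\varepsilon^4/\log(1/\varepsilon)$ of [3] by the optimal one.

We also obtain the size of the quantum side channel needed for the inequality $1\text{ cbit}\ge1\text{ zero-bit}$ of [1]. Take $L=M=1$. With $C=d=2^n$, the theorems show that $n$ classical bits and $\log(1/\varepsilon)+O(1)$ qubits suffice to identify an $n$-qubit state, or to send its zero-bits. If $d\ge16/\varepsilon$, the first term in (4) shows that $\log(1/\varepsilon)-O(1)$ qubits are necessary, however many classical bits are sent.

## 5 Achievability and optimality of the error law

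### 5.1 Achievability

Consider a channel (3) with $f$ Kraus operators for each label, where $kf\le D$. For an isometry $J:\mathbb C^r\to S$ with $r\le k$, define $Y_z(J):\mathbb C^r\otimes\mathbb C^f\to\mathbb C^D$ by
$$Y_z(J)|j,i\rangle=\sqrt{Zf}\,K_{z,i}J|j\rangle,$$
and put
$$g(J)^2=\frac1{Zrf}\sum_z\big\||Y_z(J)|-1\big\|_2^2.\tag{6}$$
Each summand is the squared Hilbert–Schmidt distance from $Y_z(J)$ to the set of isometries. The value $g(J)$ depends only on the range of $J$.

This quantity describes decoupling for an input that is maximally entangled with an $r$-dimensional reference. As pointed out in [1], control of such inputs does not by itself give a worst-case decoder. The next lemma shows that control of (6) for all ranks up to $k$ does, with only a constant loss.

**Lemma 6 (Maximally entangled inputs suffice).** *If $g(J)\le\gamma$ for every $r\le k$ and every isometry $J:\mathbb C^r\to S$, then $\varepsilon_k(\mathcal N)\le36\gamma^2$.*

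*Proof.* For positive operators, define the Bures distance by
$$\beta(X,X')^2=\operatorname{Tr}X+\operatorname{Tr}X'-2\|\sqrt X\sqrt{X'}\|_1.$$
Fuchs and Caves [12] showed that $\beta^2$ is the maximum of $\sum_l(\sqrt{\operatorname{Tr}E_lX}-\sqrt{\operatorname{Tr}E_lX'})^2$ over POVMs $\{E_l\}$. For scalars $u,v\ge0$,
$$|\sqrt u-\sqrt v|\le(2+\sqrt2)\,\big|\sqrt{(u+v)/2}-\sqrt v\big|.$$
It follows that
$$\beta(X,X')^2\le12\,\beta\big(\tfrac12(X+X'),X'\big)^2.\tag{7}$$

Fix a subspace $T$, which we may take to have dimension $k$, and regard $Y_z$ as an operator on $T\otimes\mathbb C^f$. Let $\rho$ be a state on $T$ with eigenvalues $p_1\ge\dots\ge p_k$, and set $p_{k+1}=0$. Work in its eigenbasis, with the pairs $(j,i)$ ordered lexicographically. The first $rf$ columns of $Y_z$ then form $Y_z(J_r)$, where $J_r$ embeds the first $r$ eigenvectors.

Take the Cholesky factorisation
$$\tfrac12(Y_z^\dagger Y_z+1)=\Lambda_z^\dagger\Lambda_z,$$
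with $\Lambda_z$ upper triangular and positive on the diagonal. Let $\Lambda_{z,r}$ be its leading $rf\times rf$ block. The eigenvalues of $\Lambda_{z,r}^\dagger\Lambda_{z,r}$ are $\mu=(1+y^2)/2$, where $y$ runs over the eigenvalues of $|Y_z(J_r)|$.

Triangularity gives $\operatorname{Tr}\Lambda_{z,r}\ge rf+\ln\det\Lambda_{z,r}$. Therefore
$$\|\Lambda_{z,r}-1\|_2^2\le\sum(\mu-1-\ln\mu)\le\sum\frac{(\mu-1)^2}{\mu}\le\sum(y-1)^2.\tag{8}$$
Put $a=\sqrt\rho\otimes1_f$. Using triangularity again, followed by (8) and the hypothesis,
$$\frac1{Zf}\sum_z\|(\Lambda_z-1)a\|_2^2=\frac1{Zf}\sum_{z,r}(p_r-p_{r+1})\|\Lambda_{z,r}-1\|_2^2\le\gamma^2\sum_rr(p_r-p_{r+1})=\gamma^2.$$

Recall that $\|\,|A|\,|A'|\,\|_1=\|AA'^\dagger\|_1$. This gives $\beta(a\Lambda_z^\dagger\Lambda_za,a^2)\le\|(\Lambda_z-1)a\|_2$. Combining it with (7) and the trace preservation of $\mathcal N$, we find
$$2-\frac2{Zf}\sum_z\|Y_za^2\|_1=\frac1{Zf}\sum_z\beta(aY_z^\dagger Y_za,\,a^2)^2\le12\gamma^2.\tag{9}$$

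For a family $U$ of contractions $U_z:T\otimes\mathbb C^f\to\mathbb C^D$, define an operator on $T$ by
$$H(U)=\frac1{2Zf}\sum_z\operatorname{Tr}_{\mathbb C^f}\big(U_z^\dagger Y_z+Y_z^\dagger U_z\big).$$
Equation (9) says that $\max_U\operatorname{Tr}\rho H(U)\ge1-6\gamma^2$ for every $\rho$. The payoff is bilinear on compact convex sets, so the minimax theorem supplies one family with $H(U)\ge1-6\gamma^2$.

Finally, write $V=\sum_{z,i}|z\rangle\otimes K_{z,i}\otimes|z,i\rangle_E$. Complete the contraction $|z\rangle|u\rangle\mapsto U_z^\dagger|u\rangle\otimes|z\rangle$ to an isometry $W$ by adding an orthogonal summand to $E'=\mathbb C^f\otimes\mathbb C^Z$. With $|\phi\rangle=(Zf)^{-1/2}\sum_{z,i}|i,z\rangle_{E'}|z,i\rangle_E$, every unit vector $\psi\in T$ satisfies
$$\operatorname{Re}\langle\psi\otimes\phi|WV\psi\rangle=\langle\psi|H(U)|\psi\rangle\ge1-6\gamma^2.$$
Thus (2) holds with $\delta^2=12\gamma^2$, and Lemma 1 completes the proof. ∎

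We now choose the code. Let $N=CQf$ and let the seed be uniform. For each $m$, draw an independent Haar-random isometry
$$V_m:S\otimes\mathbb C^L\to\mathbb C^C\otimes\mathbb C^Q\otimes\mathbb C^f.$$
Alice applies $V_m$, measures the first factor, sends the outcome and the second factor, and discards the third.

We use two standard results.

* **Concentration** [13, Corollary 17]. Let $F$ be a function of independent Haar unitaries of size $N$ that is $\ell$-Lipschitz for the $\ell_2$-sum of Hilbert–Schmidt distances. Then $\Pr(F\ge\mathbb EF+t)\le e^{-c_0Nt^2/\ell^2}$, with $c_0>0$ universal.
* **Dudley's inequality** [14, Section 8.1]. Suppose that a continuous process on a compact metric space satisfies $\Pr(|g(J)-g(J')|\ge t)\le2\exp(-t^2/(\kappa\operatorname{dist}(J,J'))^2)$. Then $\mathbb E\sup_J|g(J)-g(J_0)|\lesssim\kappa\int_0^\infty\sqrt{\ln n(t)}\,dt$, where $n(t)$ is the covering number at radius $t$.

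The case $r=f=L=1$ of the next estimate is essentially the uncertainty relation of [6], and we follow its use of Schechtman's method [7].

**Lemma 7 (Random codes).** *If $N\ge2dL$ and $kf\le D$, then some choice of the $V_m$ satisfies the hypothesis of Lemma 6 with*
$$\gamma^2\lesssim\frac{kf}D+\frac d{ZDf}.$$

*Proof.* Fix $r$ and put $X_m=V_m(J\otimes1_L)$. In the standard bases,
$$\langle u,l|Y_{(m,c)}(J)|j,i\rangle=\sqrt{Cf/L}\;\langle c,u,i|X_m|j,l\rangle.$$
Since (6) is a normalised distance to a set, $g(J)=F(X)$ for a function $F$ on tuples of $N\times rL$ matrices with Lipschitz constant $(MrL)^{-1/2}$.

*The mean.* Each entry of $Y_z^\dagger Y_z$ has the form $(Cf/L)\operatorname{Tr}(U^\dagger AUA')$. Here $U$ is a Haar unitary of size $N$, $A=|c\rangle\langle c|\otimes1_Q\otimes|i\rangle\langle i'|$, and $A'$ is an embedded copy of $|j'\rangle\langle j|\otimes1_L$.

The trace has mean $\operatorname{Tr}A\operatorname{Tr}A'/N$. By Schur orthogonality on traceless matrices, its variance is at most $\|A\|_2^2\|A'\|_2^2/(N^2-1)=QL/(N^2-1)$. So the entry has mean $\delta_{ii'}\delta_{jj'}$ and variance at most $2/D$. Since $|y-1|\le|y^2-1|$ for $y\ge0$,
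$$\mathbb E\,g(J)^2\le2rf/D.\tag{10}$$

*The increments.* Given $J$ and $J'$, the singular value decomposition provides isometries $\tilde J,\tilde J'$ with the same respective ranges and with $\tilde J^\dagger\tilde J'=\operatorname{diag}(\cos\theta_j)\ge0$. Put $J_\pm=(\tilde J\pm\tilde J')/2$. Then $J_+^\dagger J_-=0$, the rank of $J_+$ is $r$, and
$$\|J_-\|=\max_j\sin(\theta_j/2)\le\max_j\sin\theta_j=\|(1-JJ^\dagger)J'\|\le\|J-J'\|.$$
With $X_{\pm,m}=V_m(J_\pm\otimes1)$, we have
$$g(J)-g(J')=F(X_++X_-)-F(X_+-X_-).$$

Condition on $X_+$. The restrictions of the $V_m$ to $\operatorname{ran}J_-\otimes\mathbb C^L$ are then independent Haar isometries into spaces of dimension $N-rL\ge N/2$. Realise them using Haar unitaries on those spaces.

The increment changes sign when all these unitaries do, so its conditional mean is zero. Its Lipschitz constant in them is at most $2\|J-J'\|/\sqrt{MrL}$. Concentration therefore gives the hypothesis of Dudley's inequality for the operator norm, with $\kappa\lesssim(MrLN)^{-1/2}$.

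*The supremum.* The isometries lie in the unit ball of a normed space of real dimension $2rd$. Hence $n(t)\le(1+2/t)^{2rd}$, and $n(t)=1$ for $t\ge2$. Since $MLN=ZDf$, Dudley's inequality and (10) give
$$\mathbb E\sup_Jg(J)\lesssim\sqrt{rf/D}+\sqrt{d/(ZDf)}.$$
The supremum is itself $(MrL)^{-1/2}$-Lipschitz in the unitaries defining the $V_m$. It exceeds its mean by $t\sqrt{d/(ZDf)}$ with probability at most $e^{-c_0t^2rd}$. For a sufficiently large universal $t$, these probabilities sum over $r\ge1$ to less than one. ∎

*Proof of Theorem 2(a).* Errors never exceed 2, so we may assume $\Xi\le1/2$. Choose
$$f=\Big\lceil\max\Big\{\frac{2dL}{CQ},\ \sqrt{\frac d{kZ}}\Big\}\Big\rceil.$$
Then $N\ge2dL$, $kf/D\le2\Xi\le1$ and $d/(ZDf)\le\Xi$. Apply Lemmas 7 and 6. ∎

### 5.2 Optimality

A general code need not have a flat environment state, so there is no single number $f$ to work with. We replace it by an operator inequality.

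Let $|\Omega\rangle^{RBE}$ be the result of applying $V$ to half of a maximally entangled state of Schmidt rank $d$, and put $\sigma=\Omega^E=\mathcal N^c(1/d)$.

**Definition 3 (Covering operator).** For $\Theta\ge0$ on $B$, let $\Pi$ project onto the non-negative eigenspaces of $\Theta\otimes1_E-1_B\otimes\sigma$. We say that $\Theta$ *covers* $\mathcal N$ if $\operatorname{Tr}\Pi\,\Omega^{BE}\ge3/4$.

A covering operator is necessarily non-zero. As an example, if $\sigma$ is maximally mixed of rank $f$, then $1_B/f$ covers $\mathcal N$. Its trace counts how many orthogonal outputs of rank $f$ fit into $B$.

Fix $\varepsilon_0=10^{-10}$. We have not tried to optimise constants.

**Lemma 8 (Packing).** *Let $\mathcal N$ be any channel with $\varepsilon=\varepsilon_k(\mathcal N)\le\varepsilon_0$, where $2\le k\le d$. If $\Theta$ covers $\mathcal N$ and $\operatorname{Tr}\Theta\le d/16$, then*
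$$\varepsilon\ge\frac k{48\operatorname{Tr}\Theta}.$$

*Proof.* For $A\ge0$, let $\chi(A)$ be the function taking $t>0$ to the spectral projector $\{A>t\}$. Give Hermitian-valued functions the inner product $\langle\chi,\chi'\rangle=\int_0^\infty\operatorname{Tr}\chi_t\chi'_t\,dt$. If $A$ and $A'$ have eigenvalues $a_i,a'_j$ and eigenbases $u_i,u'_j$, then
$$\langle\chi(A),\chi(A')\rangle=\sum_{i,j}\min(a_i,a_j')\,|\langle u_i|u'_j\rangle|^2.$$
In particular $\|\chi(A)\|^2=\operatorname{Tr}A$.

We need two properties of this map. For $0\le Y\le1$,
$$\operatorname{Tr}A(1-Y)+\operatorname{Tr}A'Y\ge\sum_{i,j}\Big(a_i|\langle u_i|(1-Y)|u_j'\rangle|^2+a_j'|\langle u_i|Y|u_j'\rangle|^2\Big)\ge\tfrac12\langle\chi(A),\chi(A')\rangle.\tag{11}$$
This is the inequality of Nussbaum and Szkoła [15]. Next, by Cauchy–Schwarz,
$$\|\chi(A)-\chi(A')\|^2=\sum_{i,j}|a_i-a'_j|\,|\langle u_i|u_j'\rangle|^2\le\|\sqrt A-\sqrt{A'}\|_2\,\|\sqrt A+\sqrt{A'}\|_2.\tag{12}$$
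This observation is due to Connes [16].

*Step 1: two random subspaces.* Put $r=\lfloor k/2\rfloor\ge k/3$. Let $P,P'$ be independent Haar-random projectors of rank $r$ on $S$, and let $\rho_P=\mathcal N(P/r)$.

Bob can test $\rho_P$ against $\rho_{P'}$ by decoding $\operatorname{ran}P+\operatorname{ran}P'$ and measuring $P$. His two error probabilities sum to at most $\varepsilon+\operatorname{Tr}(PP')/r$. Averaging, and using (11), independence and Cauchy–Schwarz, gives
$$\varepsilon+\frac rd\ \ge\ \tfrac12\|\mathbb E\chi(\rho_P)\|^2\ \ge\ \frac{r}{2\operatorname{Tr}\Theta}\Big(\mathbb E\langle\chi(\rho_P),\chi(\Theta/r)\rangle\Big)^2.\tag{13}$$
It remains to show that the last expectation is at least $1/2$. Then $\varepsilon+r/d\ge r/(8\operatorname{Tr}\Theta)$, and the lemma follows from $r/d\le r/(16\operatorname{Tr}\Theta)$.

*Step 2: the environment.* Let $|\Psi_P\rangle\in B\otimes E\otimes R'$ be the image under $V$ of a purification of $P/r$, where $\dim R'=r$. Put $\omega=\sigma\otimes1_{R'}/r$.

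For any unit vector $\psi\in S$, apply Lemma 1 to $\operatorname{ran}P+\mathbb C\psi$, which has dimension at most $k$. Both $\Psi_P^{ER'}$ and $\mathcal N^c(\psi)\otimes1/r$ are within $2\sqrt\varepsilon$ of $\phi^E\otimes1/r$ in trace norm. They are therefore within $4\sqrt\varepsilon$ of each other. Averaging over $\psi$ yields $\|\Psi_P^{ER'}-\omega\|_1\le4\sqrt\varepsilon$.

Write $\Psi_P$ as a matrix $X$. Its rows are indexed by an eigenbasis of $\Theta$, with eigenvalues $\theta_j$, and its columns by an eigenbasis of $\omega$, with eigenvalues $\omega_i$. Then $XX^\dagger=\rho_P$, and $X^\dagger X$ is the transpose of $\Psi_P^{ER'}$. The Powers–Størmer inequality $\|\sqrt A-\sqrt{A'}\|_2^2\le\|A-A'\|_1$ [17] gives
$$\big\||X|-\sqrt\omega\big\|_2\le\eta:=2\varepsilon^{1/4}.\tag{14}$$

*Step 3: comparison with $\Theta$.* Let $X=U|X|$ be the polar decomposition, and define a seminorm by
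$$\nu(\chi)^2=\int_0^\infty\big\|\{\Theta/r>t\}\,U\chi_t\big\|_2^2\,dt\le\|\chi\|^2.$$
Since $\{\rho_P>t\}=U\{X^\dagger X>t\}U^\dagger$, equations (12) and (14) imply
$$\langle\chi(\rho_P),\chi(\Theta/r)\rangle^{1/2}=\nu(\chi(X^\dagger X))\ge\nu(\chi(\omega))-\sqrt{2\eta}.$$
Moreover,
$$\nu(\chi(\omega))^2=\sum_{i,j}\min(\theta_j/r,\omega_i)|U_{ji}|^2\ge\sum_{\theta_j/r\ge\omega_i}|(U\sqrt\omega)_{ji}|^2.$$
The matrix $U\sqrt\omega$ is within $\eta$ of $X$ in Hilbert–Schmidt norm. The last sum with $X$ in its place is $\|\Pi\Psi_P\|^2$. Hence
$$\langle\chi(\rho_P),\chi(\Theta/r)\rangle^{1/2}\ge\|\Pi\Psi_P\|-\eta-\sqrt{2\eta}.$$
We have $\mathbb E\|\Pi\Psi_P\|^2=\operatorname{Tr}\Pi\Omega^{BE}\ge3/4$ and $\eta+\sqrt{2\eta}<0.13$. By Minkowski's inequality, the expectation in (13) is at least $(\sqrt{3/4}-0.13)^2>1/2$. ∎

*Proof of Theorem 3.* Assume $\varepsilon_k(\mathcal N)\le\varepsilon_0$. Let $\Gamma$ attain $\Gamma(\mathcal M)$, and let $\tau$ be Bob's marginal of the shared state. Before the channel is used, the joint state of $R$ and Bob's share is $1_R/d\otimes\tau$. The complete positivity in the definition of $\Gamma$ therefore gives
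$$\Omega^{RB}\le1_R\otimes\Theta_0,\qquad\Theta_0=\Gamma\otimes\tau/d.\tag{15}$$
Since $\Omega$ is pure, $\sigma|\Omega\rangle=\Omega^{RB}|\Omega\rangle$. Taking the inverse on the support, (15) implies
$$\langle\Omega|\Theta_0^{-1}\otimes\sigma|\Omega\rangle=\operatorname{Tr}\big[(1\otimes\Theta_0^{-1})(\Omega^{RB})^2\big]\le1.$$
By Markov's inequality, $4\Theta_0$ covers $\mathcal N$. Its trace is $4\Gamma(\mathcal M)/d\le d/16$, so Lemma 8 gives $\varepsilon_k(\mathcal N)\ge kd/(192\,\Gamma(\mathcal M))$. ∎

To obtain the square root in (4), we show that a small error forces the existence of a much smaller covering operator. Choose the Kraus operators in (3) to be orthogonal:
$$\operatorname{Tr}K_{z,i}^\dagger K_{z,j}=d\,\lambda_{z,i}\,\delta_{ij},\qquad\lambda_{z,1}\ge\lambda_{z,2}\ge\cdots,$$
padding the lists with zeros. The $\lambda_{z,i}$ sum to one. They are the eigenvalues of $\sigma$, and also those of the blocks of $\Omega^{RB}$.

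**Lemma 9 (Small Kraus operators).** *Let a channel of the form (3) have $\varepsilon_2(\mathcal N)\le\varepsilon<2$. Put $h=1$ if $d>D$, and $h=\lceil2D/d\rceil$ otherwise. Then $\lambda_{z,h}\le36\,\varepsilon D/d$ for every $z$.*

*Proof.* Let $K=\sum_ic_iK_{z,i}$ with $\sum_i|c_i|^2\le1$. There is a vector $v\in E$ of norm at most one such that $\|K\psi\|=\|(1\otimes\langle v|)V\psi\|$ for all $\psi$.

On the unit vectors of any two-dimensional subspace, Lemma 1 puts this number within $\sqrt\varepsilon$ of the constant $\|(1\otimes\langle v|)\phi\|$. Thus, over unit vectors in $S$,
$$\max_\psi\|K\psi\|-\min_\psi\|K\psi\|\le2\sqrt\varepsilon.\tag{16}$$
If $d>D$, the minimum is zero. Then $d\lambda_{z,1}=\|K_{z,1}\|_2^2\le4\varepsilon D$, as required.

Now suppose that $d\le D$ and $\lambda_{z,h}>0$. For $i\le h$, put $A_i=K_{z,i}/\sqrt{\lambda_{z,i}}$. The block matrix $H=[A_i^\dagger A_j]_{i,j\le h}$ is positive, has trace $dh$, and has rank at most $D\le dh/2$. Hence $\operatorname{Tr}H^2\ge2dh$, so that $\|H-1\|_2^2\ge dh$.

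For a Haar-random unit vector $u\in\mathbb C^h$, put $A_u=\sum_iu_iA_i$. The second-moment formula gives
$$\mathbb E\|A_u^\dagger A_u-1\|_2^2=\frac{\|H-1\|_2^2+\|\operatorname{Tr}_{\mathbb C^h}(H-1)\|_2^2}{h(h+1)}\ge\frac d{h+1}.$$
For some $u$, therefore, the $d$ eigenvalues of $A_u^\dagger A_u$ have mean one and variance at least $1/(h+1)$.

Let $y_-\le1\le y_+$ be the extreme eigenvalues of $|A_u|$, and put $t=y_+-y_-$. A variance is at most a quarter of the squared range, so
$$t(t+2)\ge y_+^2-y_-^2\ge2/\sqrt{h+1}.$$
Whether or not $t\le1$, this implies $t^2\ge4/(9(h+1))$.

Finally, (16) applies to $K=\sqrt{\lambda_{z,h}}\,A_u$ and gives $\lambda_{z,h}t^2\le4\varepsilon$. Hence $\lambda_{z,h}\le9(h+1)\varepsilon\le36\varepsilon D/d$. ∎

*Proof of Theorem 2(b) and (c).* Take a code with $\varepsilon=\varepsilon_k(\mathcal N)\le\varepsilon_0$, and define
$$\Theta_j=\sum_z\lambda_{z,j}|z\rangle\langle z|\otimes1_D.$$
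The projector $\Pi$ associated with $\Theta_j$ has weight at least $1-(j-1)\sum_z\lambda_{z,1}$ in $\Omega^{BE}$. In particular, $\Theta_1$ covers $\mathcal N$.

Let $p_m$ be the seed distribution. Equation (15) with $\Gamma=Q\cdot1_{CQ}$ gives $\lambda_{(m,c),1}\le p_mQ/(Ld)$. Consequently
$$\sum_z\lambda_{z,1}\le\min\Big\{1,\frac{CQ}{Ld}\Big\},\qquad\operatorname{Tr}\Theta_1\le\min\Big\{QL,\frac{CQ^2}d\Big\}.\tag{17}$$
Under the hypothesis of (b), this trace is at most $d/16$. Lemma 8 shows that $48\varepsilon$ is at least each of the first two terms of $\Xi$.

Now take $h$ from Lemma 9. If $h>1$, then $d\le QL$, so the hypothesis of (b) forces $d\ge16Q\sqrt C$. In that case (17) gives
$$(h-1)\sum_z\lambda_{z,1}\le\frac{2CQ^2}{d^2}\le\frac1{128}.$$
Thus $\Theta_h$ covers $\mathcal N$ in every case, and $\operatorname{Tr}\Theta_h\le\operatorname{Tr}\Theta_1\le d/16$. Lemma 9 gives $\operatorname{Tr}\Theta_h\le36\varepsilon ZD^2/d$. Substituting into Lemma 8,
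$$\varepsilon^2\ge\frac{kd}{1728\,ZD^2}.\tag{18}$$
So $48\varepsilon$ is also at least the third term of $\Xi$. Every code therefore has error at least $\min\{\varepsilon_0,\Xi/144\}$. Together with (a), this proves (b).

In case (c), we have $Z=1$, $D=Q<d$ and $h=1$. Lemma 9 alone gives $\operatorname{Tr}\Theta_1\le36\varepsilon Q^2/d\le d/16$, so (18) holds again. The matching upper bound follows from (a), because $\Xi\le3\sqrt{kd}/Q$ whenever $kd\le Q^2$. ∎

### 5.3 Quantum identification

*Proof of Theorem 5.* For achievability, assume $\Xi\le1/2$ and take the code of Section 5.1 with $k=2$, for which $\gamma^2\lesssim\Xi$. Measure families of matrices in the norm $\big((Zf)^{-1}\sum_z\|\cdot\|_2^2\big)^{1/2}$.

Given $\varphi$, write $Y_z(\varphi)=U_z|Y_z(\varphi)|$ with $U_z$ an isometry, and let
$$\Delta_\varphi=\sum_z|z\rangle\langle z|\otimes U_zU_z^\dagger.$$
The probability of accepting an input $\psi$ is the squared norm of the family $U_z^\dagger Y_z(\psi)$. It equals one for $\psi=\varphi$.

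For $\psi\perp\varphi$, let $(W_z,W_z')$ be an isometry nearest to $(Y_z(\varphi),Y_z(\psi))$. Since $W_z^\dagger W_z'=0$,
$$U_z^\dagger Y_z(\psi)=U_z^\dagger\big(Y_z(\psi)-W_z'\big)+(U_z-W_z)^\dagger W'_z.$$
The bounds on $g$ for $r=1$ and $r=2$ show that this family has norm at most $\sqrt2\gamma+(1+\sqrt2)\gamma\le4\gamma$. The operator $0\le\mathcal N^\dagger(\Delta_\varphi)\le1$ therefore fixes $\varphi$ and has norm at most $16\gamma^2$ on its orthogonal complement. The identification error is at most $16\gamma^2$.

For optimality, it suffices to show that identification error $\varepsilon$ implies $\varepsilon_2(\mathcal N)\le18\varepsilon$. We use the swap isometry from self-testing [18].

Fix a two-dimensional subspace $T$ and restrict $V$ to it. Let $P_1,P_2$ be anticommuting Pauli operators on $T$, with $+1$ eigenstates $\varphi_1,\varphi_2$. Enlarging $B$, dilate the contractions $2\Delta_{\varphi_j}-1$ to Hermitian unitaries $A_j$. Then $\|V^\dagger A_jV-P_j\|\le2\varepsilon$, and so
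$$\|A_jV-VP_j\|^2=\|2-V^\dagger A_jVP_j-P_jV^\dagger A_jV\|\le4\varepsilon.$$
Put $P_0=1$, $A_0=1$, $P_3=P_1P_2$ and $A_3=A_1A_2$. The triangle inequality gives $\|A_3V-VP_3\|^2\le16\varepsilon$.

Let $\Phi$ be a Bell state on two further copies $T_1,T_2$ of $T$, and define
$$W=\frac12\sum_{j=0}^3A_j\otimes(P_j^\dagger\otimes1)|\Phi\rangle.$$
The four Bell vectors are orthonormal, so $W$ is an isometry. For the same reason, $WV\psi$ is within $\sqrt{6\varepsilon}$ of $\frac12\sum_jVP_j\psi\otimes(P_j^\dagger\otimes1)\Phi$ for every unit $\psi\in T$.

Since $\frac12\sum_jP_j\otimes P_j^\dagger$ is the swap, this last vector is $\psi^{T_1}\otimes(V\otimes1)\Phi^{TT_2}$. Thus (2) holds with $\delta^2=6\varepsilon$, and Lemma 1 gives the claim. ∎

## 6 Summary of results

* Compressing dimension $d$ into any smaller dimension $Q$, while keeping every subspace of dimension $k\ge2$ decodable, has optimal error of order $\min\{1,\sqrt{kd}/Q\}$.
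* With classical communication, maximal entanglement and shared randomness as well, the optimal error is of order $\min\{1,\Xi\}$ whenever $d\ge16Q\min\{L,\sqrt C\}$. This determines the single $\alpha$-dit error exponent at all rates above that of direct transmission and teleportation.
* For the noiseless qubit channel at rates $1<s<2/(1+\alpha)$, sufficient shared randomness doubles the exponent. An ebit does the work of two random bits, and arbitrary entanglement gives no further gain.
* Quantum identification obeys the law for $k=2$, under the same conditions.

## 7 Discussion

### 7.1 Typical and worst-case subspaces

A calculation that fixes a subspace and averages over random encodings sees only the first term of (5). The second term is not an artefact of our proof. For *every* isometry $S\to B\otimes E$ with $d>d_B$, Lemma 9 and the bound $\lambda_1\ge1/d_E$ show that some two-dimensional subspace has decoding error at least $d/(36\,d_Bd_E)$.

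This applies in particular to the fixed isometries used as toy models of black hole evaporation in [2]. Accurate reconstruction on all subspaces requires the code space to be a small fraction of the total output space, even when Bob holds almost all of the output qubits.

### 7.2 Open questions

* **Noisy channels.** Theorem 3 applies to them, but we do not claim that it is tight. It would be interesting to know for which noisy channels and rates shared randomness changes the exponent.
* **The threshold window.** Part (c) describes the jump at $d=Q+1$ for a bare quantum channel. With other resources present, our lower bound leaves a constant-factor window above the dimension that can be sent exactly.
* **Explicit codes.** The codes here are random. We do not know an efficient encoding that attains the unassisted exponent $G/2$.
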